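# A Short Convergence Proof for the Two-Segment Approximation Algorithm in Separable Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ali, Charnes and Song showed that every cluster point of their two-segment algorithm is optimal when the objective is separable, convex and differentiable, the constraints are linear, and the variables are bounded. We give a short, elementary proof, which needs only continuity in place of differentiability. If the two segments are prolonged to full lines, then at each halving of the segment length the current point minimizes the prolonged approximation over the entire feasible set. This bounds the objective error of that iterate and of every later one. No derivatives, simplex bases, multipliers or Lipschitz constants enter the proof.

**Key Words**

Separable convex programming; two-segment approximation; secant lines; convergence

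## 1. Introduction

The solution of separable convex programs by piecewise-linear approximation goes back to Charnes and Lemke [3]. To avoid fine grids, Meyer [6] proposed solving a sequence of local problems with two segments per variable. Kao and Meyer [5] studied related procedures for continuous convex objectives. They derived upper and lower bounds from the approximations and proved convergence to the optimal value; see also [7]. Later, Hochbaum and Shanthikumar [4] analyzed a scaling method through proximity estimates involving the subdeterminants of the constraint matrix.

In 1984, Ali, Charnes and Song [1] gave an adaptive two-segment algorithm. Their main result, Theorem 2 of [1], states that all its cluster points are optimal if the objective is differentiable. Their proof is the only one we know for this algorithm. It selects a convergent subsequence and then a further subsequence with a fixed optimal basis. Using the mean value theorem and the continuity of the derivative, it passes to the limit in the reduced costs and obtains one Kuhn-Tucker point. A second argument, based on Lipschitz estimates, carries optimality over to the other cluster points. Here both arguments are replaced by one chain of inequalities.

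The program to be solved is

$$
\text{(P)}\qquad
\begin{aligned}
\min\quad & F(v)=\sum_{i=1}^{p} f_i(x_i)+g^Ty,\qquad v=(x,y),\\
\text{s.t.}\quad & Ax+Dy=b,\qquad l\le x\le u,\qquad \underline y\le y\le \bar y .
\end{aligned}
$$

Throughout, all bounds are finite, $l_i<u_i$, each $f_i:[l_i,u_i]\to\mathbb R$ is convex, and the feasible set $S$ is nonempty. Thus $S$ is compact and convex.

The proof rests on the fact that a secant line lies above a convex function between its two nodes and below it elsewhere. A short secant can therefore exceed a continuous convex function only slightly, however far it is prolonged. This one-sided estimate is all that is required. We need not construct an approximation that is accurate on all of $S$, solve a dual or lower-bounding program, or estimate the distance to an optimal solution.

The ingredients have precedents. Bounding convex functions by secants is classical (see, for example, [2]), and the idea of obtaining bounds on the optimal value from local secant approximations belongs to Meyer and Kao [5, 6, 7]. We have not had the full texts of those three papers at hand, and we claim no novelty for the estimate itself. The monotonicity of the approximate values and the counting of junction points are taken from [1] and are proved again below. Our contribution is the short proof for the algorithm of [1] that results from combining them.

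Section 2 describes the algorithm and records two elementary properties. Section 3 proves finite termination for a positive tolerance and, for continuous $f_i$, optimality of all cluster points. Section 4 discusses the accuracy at termination.

## 2. Algorithm

An approximating program is specified by a vector of *junction points* $c$, with $l\le c\le u$, and a *length* $\delta>0$. Put

$$c_i^-=\max(l_i,\,c_i-\delta),\qquad c_i^+=\min(u_i,\,c_i+\delta).$$

The *segments* of variable $i$ are those of the intervals $[c_i^-,c_i]$ and $[c_i,c_i^+]$ that have positive length. There is at least one. The *secant line* of a segment is the affine function that agrees with $f_i$ at its two ends.

Let $\varphi_i$ be the maximum of these one or two secant lines, **regarded as a function on all of $[l_i,u_i]$**. It is convex. On $[c_i^-,c_i^+]$ it is the usual piecewise-linear interpolant, because the left slope does not exceed the right slope. The approximating program is

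$$
P(c,\delta)\qquad
\begin{aligned}
\min\quad & \Phi(v)=\sum_{i=1}^p\varphi_i(x_i)+g^Ty\\
\text{s.t.}\quad & v\in S,\qquad |x_i-c_i|\le\delta\quad(i=1,\dots,p).
\end{aligned}
$$

To measure its error, set

$$\omega_i(\delta)=\sup\{f_i(s)-f_i(t):\ s,t\in[l_i,u_i],\ |s-t|\le\delta\},\qquad \omega(\delta)=\sum_{i=1}^p\omega_i(\delta).$$

**Lemma 1.**

(a) $\varphi_i\ge f_i$ on $[c_i^-,c_i^+]$, with equality at $c_i$.

(b) $\varphi_i\le f_i+\omega_i(\delta)$ on all of $[l_i,u_i]$.

*Proof:* Each secant line agrees with $f_i$ at $c_i$ and, by convexity, is at least $f_i$ on its own segment. This gives (a).

Outside its segment, the line is at most $f_i$, again by convexity. At a point $t$ of the segment, it is at most the larger of the two end values of $f_i$, and hence at most $f_i(t)+\omega_i(\delta)$. This gives (b). ∎

**Definition:** The variable $x_i$ is *at an artificial bound* of $P(c,\delta)$ if $x_i\in\{c_i^-,c_i^+\}$ and $x_i\ne c_i$.

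**Algorithm**

*Step 0:* Choose $v^0=(x^0,y^0)\in S$, a length $0<\delta_1<\min_i(u_i-l_i)$, and a tolerance $\varepsilon\ge0$. Set $c^1=x^0$ and $k=1$.

*Step 1:* Let $v^k=(x^k,y^k)$ be an optimal solution of $P^k=P(c^k,\delta_k)$, taking $v^k=v^{k-1}$ whenever that point is optimal. If no $x_i^k$ is at an artificial bound, go to Step 2. Otherwise go to Step 3.

*Step 2:* Call $k$ a *halving iteration*. Set $c^{k+1}=x^k$ and $\delta_{k+1}=\delta_k/2$. Stop if $\delta_{k+1}<\varepsilon$. Otherwise increase $k$ by one and return to Step 1.

*Step 3:* Set $c_i^{k+1}=x_i^k$ for the variables at artificial bounds and $c_i^{k+1}=c_i^k$ for the others. Set $\delta_{k+1}=\delta_k$, increase $k$ by one and return to Step 1.

*Remark.* This is the algorithm of [1], written in the original variables. There one substitutes

$$x_i=c_i^-+\xi_i+\eta_i,\qquad 0\le\xi_i\le c_i-c_i^-,\qquad 0\le\eta_i\le c_i^+-c_i,$$

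and uses the cost $f_i(c_i^-)+d_i\xi_i+e_i\eta_i$, where $d_i$ and $e_i$ are the secant slopes. The variable of a missing segment is zero. For a given $x_i$, the "regular" split used in [1], which fills $\xi_i$ first, is a cheapest one and costs $\varphi_i(x_i)$. For this split, the index set $J_1\cup J_2$ of [1] consists exactly of the variables at artificial bounds.

Steps 2 and 3 are transformations I and II of [1]. (The printed formula for $\bar\beta_i$ in transformation II interchanges the cases $J_1$ and $J_2$, which would allow $x_i>u_i$. We use the evident correction.) The choice $\varepsilon=0$ has the same effect as the non-Archimedean infinitesimal of [1], namely that the algorithm never stops.

Write $\varphi_i^k$ and $\Phi^k$ for the functions belonging to $P^k$, and $z^k=\Phi^k(v^k)$ for its optimal value. The point $v^0$ is feasible for $P^1$, and the next proof shows that $v^k$ is feasible for $P^{k+1}$. By compactness, Step 1 can therefore always be carried out.

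**Lemma 2.** $z^{k+1}\le z^k$. If equality holds, then $k+1$ is a halving iteration.

*Proof:* In passing from $P^k$ to $P^{k+1}$, each variable either receives the junction point $x_i^k$, or keeps its segments and was not at an artificial bound. Hence $v^k$ is feasible for $P^{k+1}$ and has no variable at an artificial bound of $P^{k+1}$.

In the first case, Lemma 1(a) gives $\varphi_i^{k+1}(x_i^k)=f_i(x_i^k)\le\varphi_i^k(x_i^k)$. In the second, $\varphi_i^{k+1}=\varphi_i^k$. Therefore

$$z^{k+1}\le\Phi^{k+1}(v^k)\le\Phi^k(v^k)=z^k .$$

If $z^{k+1}=z^k$, then $v^k$ is optimal for $P^{k+1}$, so Step 1 retains it and passes to Step 2. ∎

## 3. Convergence

We first show that the segments shrink, using the counting argument of [1].

**Theorem 1.** If $\varepsilon=0$, there are infinitely many halving iterations, so $\delta_k\to0$. Consequently, for any $\varepsilon>0$ the algorithm stops after finitely many iterations.

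*Proof:* Suppose that no $k\ge K$ is a halving iteration. From $K$ on, the length has a constant value $\delta$, and $z^K>z^{K+1}>\cdots$ by Lemma 2. Since $c^k$ and $\delta$ determine $z^k$, the vectors $c^K,c^{K+1},\dots$ are all distinct.

However, a junction point can only move by $\pm\delta$ or move to $l_i$ or $u_i$. For $k\ge K$, each $c_i^k$ thus lies in the finite set

$$\bigl(\{c_i^K,\,l_i,\,u_i\}+\delta\mathbb Z\bigr)\cap[l_i,u_i].$$

This is a contradiction. ∎

The main theorem follows. Since differentiable functions are continuous, it contains Theorem 2 of [1].

**Theorem 2.** Let each convex function $f_i$ be continuous on $[l_i,u_i]$, let $F^*$ be the optimal value of (P), and let $\varepsilon=0$. If $k$ is a halving iteration, then

$$F^*\le F(v^j)\le F^*+\omega(\delta_k)\qquad\text{for all } j\ge k. \tag{1}$$

Hence $F(v^j)\to F^*$, and every cluster point of $\{v^j\}$ is an optimal solution of (P).

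*Proof:* Let $v^*$ be optimal for (P). At a halving iteration no variable is at an artificial bound, so $|x_i^k-c_i^k|<\delta_k$ for every $i$. For small $t>0$, the point $(1-t)v^k+tv^*$ is therefore feasible for $P^k$. By convexity of $\Phi^k$,

$$z^k\le(1-t)z^k+t\,\Phi^k(v^*),\qquad\text{that is,}\qquad z^k\le\Phi^k(v^*).$$

For $j\ge k$, apply in turn Lemma 1(a), Lemma 2, this inequality and Lemma 1(b):

$$F(v^j)\ \le\ z^j\ \le\ z^k\ \le\ \Phi^k(v^*)\ \le\ F^*+\omega(\delta_k). \tag{2}$$

Since $v^j\in S$, this proves (1).

By Theorem 1 and the uniform continuity of the $f_i$, there are halving iterations with $\omega(\delta_k)$ arbitrarily small. Thus $F(v^j)\to F^*$. As $S$ is closed and $F$ is continuous, every cluster point is feasible and has value $F^*$. ∎

The remaining convergence statements of [1] are immediate.

**Corollary:** Under the assumptions of Theorem 2, if $f_i$ is strictly convex, then all optimal solutions have the same coordinate $x_i$, and $x_i^k$ converges to it. If (P) has a unique optimal solution, in particular if $F$ is strictly convex, then $v^k$ converges to that solution.

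*Proof:* If $f_i$ is strictly convex, two optimal solutions with different $x_i$ would have a feasible midpoint of smaller value, which is impossible. Both limits now follow from Theorem 2, because a bounded sequence with only one cluster point converges. ∎

## 4. Computational Aspects

The proof also gives a guarantee for the stopping rule. Let the $f_i$ be continuous and let $\varepsilon>0$. The algorithm stops at a halving iteration $k$ with $\delta_k<2\varepsilon$, so (1) yields

$$F(v^k)-F^*\le\omega(2\varepsilon).$$

This bound does not involve $A$, $D$, $b$ or $g$. If each $f_i$ has Lipschitz constant $L_i$, it is at most $2\varepsilon\sum_iL_i$.

For smooth objectives more can be said. By the proof of Lemma 1(b), $\omega_i(\delta)$ may be replaced by the largest excess of a secant line over $f_i$ on its own segment. Suppose that $f_i'$ exists and has Lipschitz constant $M_i$. Then $f_i(t)-M_it^2/2$ is concave, so the excess at a point $t$ of a segment $[r,s]$ is at most $M_i(t-r)(s-t)/2\le M_i\delta^2/8$. If this holds for every $i$, then for each halving iteration $k$ the chain (2) gives

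$$F(v^j)-F^*\le\frac{\delta_k^2}{8}\sum_{i=1}^pM_i\qquad(j\ge k). \tag{3}$$

**Example:** Minimize $x^2$ on $[-2,2]$, starting from $x^0=1/2$ with $\delta_1=1$. The approximation equals $1/4$ on $[-1/2,1/2]$ and increases on $[1/2,3/2]$. The first iteration therefore retains $x^0$ and halves the length. Its error is $1/4$, which equals the right side of (3) with $M_1=2$. Thus the constant $1/8$ cannot be lowered.

Finally, the proofs use only that $S$ is a nonempty compact convex set on which $l\le x\le u$. Linearity of the constraints serves to make each $P^k$ a linear program. The factor $1/2$ in Step 2 may also be replaced by any fixed factor in $(0,1)$ without affecting Section 3. The variant tried experimentally in [1], in which segments are sometimes lengthened, is not covered by the convergence theorem there or by the one here.
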